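# Nonlinear ICA from Classification Accuracy Alone

Claude

*Autonomous unpublished manuscript*

**Abstract**

Permutation-contrastive learning (PCL) trains a network to tell consecutive samples of a time series from shuffled ones. It is known to perform nonlinear independent component analysis (ICA) when the network reproduces the log-odds of the two classes. We ask whether it is enough to make the right decisions, that is, to reproduce only the sign of the log-odds. The answer depends on the number of sources. For six or more uniformly dependent sources with analytic densities, under any smooth invertible mixing, we prove that every PCL network of maximal accuracy isolates each non-quasi-Gaussian source in one hidden unit. For two sources this is false: we construct a network of maximal accuracy which recovers neither. For Markov sources, a window of three time points suffices when there are at least three sources, and a window of five suffices for any number. To our knowledge, these are the first identifiability theorems for nonlinear ICA that use nothing but a decision boundary.

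## 1 INTRODUCTION

Nonlinear ICA seeks independent latent signals behind an unknown invertible transformation. The signals cannot be identified from i.i.d. data (Hyvärinen and Pajunen, 1999), but temporal structure helps. Hyvärinen and Morioka (2017) showed that temporally dependent stationary sources appear in the hidden layer of a classifier trained to distinguish real windows of the data from time-permuted ones.

The theory has since grown considerably. It covers general auxiliary variables (Hyvärinen et al., 2019), noisy and spatially structured data (Hälvä et al., 2021), continuous time (Schell and Oberhauser, 2023), and other contrastive losses (Sasaki et al., 2020; Zimmermann et al., 2021). All these proofs start from an equality of densities or density ratios, possibly up to normalizing factors. A classifier must therefore get its *probabilities* right.

The intuition offered for PCL asks for less. It says that separating the sources should be the best way to *discriminate*, and the original experiments monitor classification accuracy. Accuracy sees one bit per input, and in supervised learning a representation that suffices for optimal decisions can be much coarser than one that suffices for probabilities (Sevetlidis, 2026). For time-contrastive learning (Hyvärinen and Morioka, 2016), accuracy clearly cannot identify the features, since a small deformation inside a decision region changes no decision.

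PCL is different because its input is a pair. Every observation lies on the decision boundary when paired with a suitable partner, so the boundary reaches the whole data space. This leads to our question: *must a PCL network with the best possible accuracy have separated the sources?*

Here, we show that it must when there are at least six sources, and need not when there are two. For Markov sources, a longer window removes the restriction on their number. We assume that the source densities are analytic, but the mixing and the network need only two continuous derivatives. The learned features are not assumed to be invertible or independent.

## 2 MODEL DEFINITION

### 2.1 Mixing Model

We observe

$$\mathbf x(t)=\mathbf f(\mathbf s(t)),\tag{1}$$

where $\mathbf f:\mathbb R^n\to\mathbb R^n$ is a $C^2$ diffeomorphism and $s_1,\dots,s_n$ are mutually independent stationary processes.

### 2.2 Source Model

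Suppose $(s(t),s(t-1))$ has a positive density $p(x,y)$ on $\mathbb R^2$, both of whose marginals equal $\bar p$ at every point. Put

$$L(x,y)=\log\frac{p(x,y)}{\bar p(x)\bar p(y)},\qquad q=\frac{\partial^2L}{\partial x\,\partial y}.$$

Then, for all $x$ and $y$,

$$\int e^{L(x,y')}\bar p(y')\,dy'=\int e^{L(x',y)}\bar p(x')\,dx'=1.\tag{2}$$

**Definition 1** (Hyvärinen and Morioka, 2017) *A source is **uniformly dependent** if $q$ has no zeros. It is **quasi-Gaussian** if $q(x,y)=c\,\alpha(x)\alpha(y)$ for a constant $c$ and a function $\alpha$.*

**Definition 2** *A source is **admissible** if it is uniformly dependent and $L$ is real-analytic on $\mathbb R^2$.*

**Examples of Admissible Sources** The two model families of Hyvärinen and Morioka (2017) provide admissible sources that are not quasi-Gaussian. One example is the linear autoregression with coefficient $0<|\rho|<1$ and innovation density proportional to $1/\cosh u$ or $\exp(-\sqrt{\epsilon+u^2})$. Another is a stationary autoregression with Gaussian innovations whose regression function is analytic, is not affine, and has no critical point. In each case the innovation density extends to a bounded holomorphic function on a strip. The marginal $\bar p$ is a mixture of its translates, and so is analytic.

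## 3 SEPARATING SOURCES BY MAXIMIZING ACCURACY

### 3.1 Deciding Between Real and Permuted Data

The real class is $\mathbf y=(\mathbf x(t),\mathbf x(t-1))$. The permuted class $\mathbf y^*$ consists of two independent draws from the law of $\mathbf x(t)$. A *PCL network* is a function

$$r(\mathbf y^1,\mathbf y^2)=\sum_{a=1}^nB_a\big(h_a(\mathbf y^1),h_a(\mathbf y^2)\big)\tag{3}$$

with $C^2$ hidden units $h_a:\mathbb R^n\to\mathbb R$ and $C^2$ functions $B_a:\mathbb R^2\to\mathbb R$. It answers "real" when $r>0$, so its accuracy is

$$\tfrac12P(r(\mathbf y)>0)+\tfrac12P(r(\mathbf y^*)\le0).$$

The choice $\mathbf h=\mathbf f^{-1}$, $B_a=L_a$ gives the log-odds. The maximal accuracy of PCL networks is therefore attained, and equals the Bayes accuracy. We want to describe *all* networks that attain it.

**Definition 3** *A network **recovers** source $i$ if exactly one of the functions $h_a\circ\mathbf f$ depends on $s_i$, and that one is a strictly monotonic function of $s_i$ alone on all of $\mathbb R^n$.*

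### 3.2 Identifiability Theory: Six or More Sources

Our main result is the following (proven in the Supplementary Material).

**Theorem 1** *Assume that*

1. *The data follow the model (1).*
2. *The sources are admissible (Def. 2).*
3. *There are $n\ge6$ sources.*
4. *The PCL network (3) has maximal accuracy.*

*Then the network recovers every source that is not quasi-Gaussian. If at most one source is quasi-Gaussian, it recovers all of them.*

Assumption 4 is the main change from earlier theory: it constrains only the sign of $r$. Assumption 2 adds analyticity to uniform dependence. It concerns the sources only, and they may all have the same distribution. Assumption 3 has no counterpart in the theory for logistic regression, and we show below that it cannot simply be dropped. Some exception in the conclusion is also needed, since two Gaussian sources with the same law can be rotated.

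The number of sources enters as follows. On the decision boundary, the Hessians of $r$ and of the log-odds are proportional up to a term of rank at most two. That term contains an unknown vector, which can vary along the boundary. We prove that for $n\ge6$ the vector is too constrained to vary with the partner observation. An identity known only on the boundary then extends to all partners.

Theorem 1 has two immediate consequences. First, right decisions force right probabilities, up to a temperature.

**Corollary 1** *In Theorem 1, suppose that at most one source is quasi-Gaussian and that $\mathbf f$, the $h_a$ and the $B_a$ are analytic. Then $r$ is a positive constant multiple of the log-odds.*

Second, separation survives corruptions that change the log-odds but not their sign.

**Corollary 2** *Theorem 1 remains true if accuracy is measured after either or both of the following corruptions. (a) Each real pair is replaced by a permuted one with an unknown probability $\epsilon<1$. (b) The label of an input $\mathbf y$ is flipped with an unknown, arbitrary measurable probability $\eta(\mathbf y)<1/2$.*

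*Proof:* At each input, the difference between the densities of the two labels is multiplied by $1-\epsilon$ or by $1-2\eta(\mathbf y)$. The maximizers of accuracy are therefore unchanged. ∎

Case (a) describes scene cuts in a video, where all sources restart at once. The resulting source processes are no longer mutually independent.

### 3.3 Non-Identifiability: Two Sources

**Theorem 2** *There are two independent, admissible, ergodic Markov sources, neither quasi-Gaussian, such that for every mixing $\mathbf f$ some PCL network has maximal accuracy and recovers neither source.*

Logistic regression does separate these sources (Hyvärinen and Morioka, 2017, Theorem 1). So the two criteria can differ, and their agreement in Theorem 1 is an effect of dimension. The construction is given in Section 4.

### 3.4 Case of Longer Windows

With a window of length $m$, the real class is $(\mathbf x(t),\dots,\mathbf x(t-m+1))$ and the permuted class consists of $m$ independent draws. The network is $\sum_{a=1}^nB_a(h_a(\mathbf y^1),\dots,h_a(\mathbf y^m))$, with arbitrary $C^2$ functions $B_a:\mathbb R^m\to\mathbb R$.

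**Theorem 3** *Assume model (1), with admissible sources that are first-order Markov chains. Let either $m\ge3$ and $n\ge3$, or $m\ge5$ and $n\ge2$. Then every network of maximal accuracy satisfies the conclusions of Theorem 1.*

In particular, the sources of Theorem 2 are recovered when the window has five time points.

## 4 EXAMPLES WITH FEW SOURCES

### 4.1 Example 1: Proof of Theorem 2

Write $\zeta=\frac12\tanh s$. Let $\zeta(t)$ be the stationary Markov chain on $(-\frac12,\frac12)$ whose consecutive values have density $1+\zeta(t)\zeta(t-1)$, a Farlie–Gumbel–Morgenstern law. It is ergodic because its transition density is bounded below. We have

$$L=\log\big(1+\zeta(x)\zeta(y)\big),\qquad q=\frac{\zeta'(x)\zeta'(y)}{(1+\zeta(x)\zeta(y))^2},$$

so the source is admissible and not quasi-Gaussian.

Take two independent copies. For an input pair, let $P_i$ be the product of its two values of $\zeta_i$. The log-odds equal $\log[(1+P_1)(1+P_2)]$. Put

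$$Q_1=P_1^5P_2^2,\qquad Q_2=P_1^2P_2,\qquad\psi(P)=P(1+P)^{-1/3}.$$

Here $\psi$ is an increasing analytic diffeomorphism of $(-1,\infty)$ onto $\mathbb R$. Off the null set $P_1P_2=0$, each of the following has the sign of the log-odds:

$$\frac{P_1}{1+P_1}+P_2,\qquad\psi(P_1)^3+Q_2,\qquad P_1-\psi^{-1}(-Q_2^{1/3}),\qquad Q_1-Q_2^2\,\psi^{-1}(-Q_2^{1/3}).$$

The last expression is the network with

$$h_1\circ\mathbf f=\zeta_1^5\zeta_2^2,\qquad h_2\circ\mathbf f=\zeta_1^2\zeta_2,$$

$$B_1(u,u')=uu',\qquad B_2(u,u')=-(uu')^2\,\psi^{-1}\big(-(uu')^{1/3}\big).$$

The function $Q^2\psi^{-1}(-Q^{1/3})$ is $C^2$, because near zero it is a power series in $Q^{1/3}$ that starts at $Q^{7/3}$. The network thus has maximal accuracy, and both units depend on both sources. ∎

### 4.2 Example 2: An Obstacle for Three and Four Sources

Let $d_i$ be the difference between the two values of source $i$ in a pair. The function

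$$\log\cosh d_1+\log\cosh d_2-\log\cosh d_3-\log\cosh d_4$$

has the same sign as

$$\cosh(d_1+d_2)+\cosh(d_1-d_2)-\cosh(d_3+d_4)-\cosh(d_3-d_4),$$

which is a PCL network with the mixed units $s_1\pm s_2$ and $s_3\pm s_4$. Setting $d_4=0$ gives a similar example for $n=3$.

The terms $\pm\log\cosh(x-y)$ are analytic, uniformly dependent and not quasi-Gaussian. They violate (2), so they do not come from stationary sources. The examples do show that the key step of our proof, Lemma 4, fails for $n=3$ and $n=4$. Its bound $n\ge6$ is therefore within one of the best possible.

## 5 DISCUSSION

We showed that the idea behind PCL, that good discrimination requires separated sources, holds literally once there are enough sources or, for Markov sources, enough time points.

The closest results are those of Hyvärinen and Morioka (2017), Hälvä et al. (2021) and Schell and Oberhauser (2023). They need less smoothness of the sources, but they use the full law of a window. Hälvä et al. also allow one quasi-Gaussian source, and argue that quasi-Gaussianity should be excluded locally. For analytic sources the local and global notions agree. Sasaki et al. (2020) weaken what the classifier must learn, but still need the density ratio up to a product of functions of its two arguments. We need only one level set of it.

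Identification from signs has precedents when the representation is known. Manski (1985) identifies a linear index up to scale from its sign, and Vind (1991) studies additive representations of a single set in given coordinates. In our problem the coordinates are the unknown. In this respect Theorem 1 resembles the theorem of Beckman and Quarles (1953) that a map preserving one distance is an isometry. The use of off-diagonal second derivatives follows Hyvärinen et al. (2019), and the dimension count in Lemma 4 is similar in spirit to rigidity arguments for CR maps (Huang, 1999).

Several things are not proved here. With two time points, the cases $n=3,4,5$ remain open. We do not describe the units left over when several sources are quasi-Gaussian. Finally, the theorems concern exact population maximizers, and give neither a rate for nearly maximal accuracy nor an optimization method.

---

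# Supplementary Material

## Preliminary Lemmas

Consider one admissible source. For fixed $x$, uniform dependence makes $y\mapsto v=L_x(x,y)$ an analytic diffeomorphism onto an open interval. On that interval define $\phi$ and $A$, both depending on $x$, by

$$L(x,y)=\phi(v),\qquad L_{xx}(x,y)=A(v).$$

Their derivatives in $v$ are analytic functions of $(x,y)\in\mathbb R^2$:

$$\phi'=L_y/q,\qquad\phi''=q^{-1}\partial_y(L_y/q),\qquad A''=q^{-1}\partial_x\partial_y\log|q|.$$

Call the source *factorizable* if $q=\alpha(x)\beta(y)$, or equivalently if $A''\equiv0$. It is quasi-Gaussian exactly when it is factorizable and $\alpha/\beta$ is constant.

**Lemma 1** *For an admissible source:*

*(i) $\phi''$ does not vanish identically on $\mathbb R^2$.*

*(ii) If the source is factorizable, then $A(v)=\frac{\alpha'(x)}{\alpha(x)}v-\gamma(x)$ with $\gamma(x)>0$.*

*(iii) If $v\phi'=\kappa\phi+c$ on $\mathbb R^2$ for constants $\kappa$ and $c$, then $c<0$.*

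*Proof:* (i) Otherwise $L_y=e(x)L_{xy}$ with $e\not\equiv0$. On an interval where $e\ne0$, all the functions $L_y(\cdot,y)$ solve one first-order linear equation, so they are multiples of a single function. By analyticity this holds on $\mathbb R$. Hence $L=X(x)Y(y)+Z(x)$ with $X'Y'\ne0$. By (2), the strictly convex function $\eta\mapsto\int e^{\eta X+Z}\bar p\,dx$ equals one on the interval $Y(\mathbb R)$, which is impossible.

(ii) With $X'=\alpha$ and $Y'=\beta$ we can write $L=X(x)Y(y)-\Psi(X(x))+Z(y)$. By (2), $\Psi(\eta)=\log\int e^{\eta Y+Z}\bar p\,dy$ on an open interval. So $\Psi''$ is the variance of a nonconstant variable, and is positive. Differentiation gives $v=\alpha\,(Y-\Psi')$ and $A=(\alpha'/\alpha)v-\alpha^2\Psi''$.

(iii) By (2), $L_x$ cannot have a constant strict sign, so it has a zero. By the implicit function theorem, $v=0$ is attained for all $x$ in some interval. By (i), we can shrink the interval so that $\phi$ is not affine for any of these $x$.

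Comparing power series at $v=0$ shows that $\kappa$ is an integer, $\kappa\ge2$, and $\phi=-c/\kappa+C(x)v^\kappa$ with $C$ analytic and nonzero. Differentiating $L=-c/\kappa+CL_x^\kappa$ in $x$ gives

$$v=C'v^\kappa+\kappa Cv^{\kappa-1}A(v).$$

Dividing by $v$ and letting $v\to0$ forces $\kappa=2$, and then $A=(1-C'v)/(2C)$. So $A''$ vanishes on an open set, hence everywhere, and (ii) gives $C<0$. Thus $L(x,\cdot)\le-c/2$. Since $L(x,\cdot)$ is nonconstant, (2) makes it positive somewhere, and so $c<0$. ∎

The next lemma is a standard form of Pexider's equation (Aczél, 1966).

**Lemma 2** *Let $n\ge3$. Let $F_i$ and $D_i$ be $C^1$ functions of separate scalar or vector variables $z_i$, with $dF_i\ne0$. If $\sum D_i$ vanishes on the hypersurface $\sum F_i=0$ near a point of it, then near that point $D_i=\kappa F_i+c_i$, for constants with $\sum c_i=0$.*

*Proof:* On the hypersurface, $dD_i=\kappa\,dF_i$ with a common multiplier $\kappa$. So $\kappa$ is a function of $z_1$ alone and also of $z_2$ alone. These two variables vary freely, so $\kappa$ is constant. Integration gives the claim. ∎

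**Lemma 3** *If nonzero vectors $\mathbf w,\mathbf w'$ satisfy $w_aw'_c+w_cw'_a=0$ for all $a\ne c$, then they have the same support, of size at most two.*

*Proof:* If $w_a\ne0=w'_a$, the equations force $\mathbf w'=0$. By symmetry the supports agree. On three indices of the support, the nonzero ratios $w'_a/w_a$ would be pairwise opposite, which is impossible. ∎

## Proof of Theorem 1

All steps except Step 3 are written for a window of length $m$, so that they also serve Theorem 3. For Theorem 1 take $m=2$. Indices $i,j$ refer to sources, and $a,b,c,d$ to hidden units.

Put $\mathbf z^t=\mathbf f^{-1}(\mathbf y^t)$ and $\mathbf k=\mathbf h\circ\mathbf f$. The log-odds and the network become

$$F=\sum_iF_i,\quad F_i=\sum_{t<m}L_i(z_i^t,z_i^{t+1}),\qquad G=\sum_aB_a\big(k_a(\mathbf z^1),\dots,k_a(\mathbf z^m)\big).$$

Both class densities are positive, so maximal accuracy means

$$G>0\ \text{a.e. on }\{F>0\},\qquad G\le0\ \text{a.e. on }\{F<0\}.\tag{4}$$

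We shall use the following consequence twice.

**(R)** *A local diffeomorphism that preserves $G$ cannot map a point to one where $F$ has the strictly opposite sign.*

Indeed, it would do so on an open set, contradicting (4).

### Step 1: Generic points of the boundary

For fixed $z_i^1$, the function $F_i$ is nonconstant, and $e^{F_i}$ has mean one under the product of the marginals. So $F_i$ takes both signs.

Let $\Omega_i\subset\mathbb R^m$ be the set where all first partial derivatives of $F_i$ are nonzero and, if $m=2$, also $\phi_i''\ne0$. It is open and dense, by analyticity, uniform dependence and Lemma 1(i). For any open interval $U_i$, the values of $F_i$ on $\Omega_i\cap\{z_i^1\in U_i\}$ contain a dense open subset of a neighbourhood of zero. We can choose one such value for each $i$ with sum zero. Hence the hypersurface

$$\Sigma=\{F=0\}\cap\textstyle\prod_i\Omega_i$$

projects onto a dense set of values of $\mathbf z^1$. Each projection $\Sigma\to\mathbf z^t$ is a submersion. We shall repeatedly replace $\Sigma$ by a dense open subset. Its projection to $\mathbf z^1$ then stays open and dense.

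For $m=2$, the function $\sum_iv_i\phi_i'$ cannot vanish on an open part of $\Sigma$. If it did, Lemma 2 and analyticity would give $v_i\phi_i'=\kappa\phi_i+c_i$ identically with $\sum c_i=0$, contradicting Lemma 1(iii). So for $m=2$ we may assume

$$\textstyle\sum_iv_i\phi_i'(v_i)\ne0\quad\text{on }\Sigma.\tag{5}$$

Let $T=\{1\}$ if $m=2$, $T=\{1,m\}$ if $m\in\{3,4\}$, and $T=\{1,3,m\}$ if $m\ge5$. No two elements of $T$ are adjacent.

**(S)** *For $t\in T$, the gradients $\partial F/\partial\mathbf z^t$ span $\mathbb R^n$ on every nonempty open part of a fibre $\Sigma\cap\{\mathbf z^t=\text{const}\}$.*

For $m=2$, the gradient is $\mathbf v=(v_1,\dots,v_n)$ and the fibre is given by $\sum\phi_i(v_i)=0$. By Lemma 2, a linear relation would make the $\phi_i$ locally affine, which was excluded. For $m\ge3$, vary a time point adjacent to $t$ freely, and keep $F=0$ by adjusting another time point in $T$. The gradient does not involve the latter, and it sweeps an open set because $q_i\ne0$.

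Next, the Jacobian $\mathbf{Jk}$ is invertible on a dense open set. Otherwise it has constant rank less than $n$ on some open set. There is then a local flow, with nowhere vanishing velocity, that preserves $\mathbf k$. Acting on $\mathbf z^1$, the flow preserves $G$. By (S) it crosses $\Sigma$ transversally somewhere, which contradicts (R).

Shrink $\Sigma$ so that all $\mathbf{Jk}(\mathbf z^t)$ are invertible, and use $\mathbf u^t=\mathbf k(\mathbf z^t)$ as local $C^2$ coordinates. By (S), we can shrink it further so that

$$\ell_a^t:=\partial F/\partial u_a^t\ne0\quad\text{for all }a\text{ and all }t\in T.$$

### Step 2: Second derivatives on the boundary

By (4) and continuity, $G=0$ on $\Sigma$. So $\nabla G=\lambda\nabla F$ there, with $\lambda$ continuous.

Suppose $\lambda=0$ on an open part of $\Sigma$. For each $a$, this part projects submersively to the variables $(u_a^1,\dots,u_a^m)$, because $\ell_c^1\ne0$ for $c\ne a$. On the open image, $\nabla B_a=0$. Hence $G$ vanishes on a full neighbourhood of a point of $\Sigma$, contradicting (4). So we may assume $\lambda\ne0$ on $\Sigma$.

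Differentiating $F=G=0$ twice along curves in $\Sigma$ shows that $\nabla^2F-\lambda^{-1}\nabla^2G$ vanishes on the tangent hyperplane. It therefore equals $\nabla F\,\boldsymbol\mu^T+\boldsymbol\mu\,\nabla F^T$ for a vector $\boldsymbol\mu$ depending on the point. No term of $G$ contains two different units, so

$$\frac{\partial^2F}{\partial u_a^t\,\partial u_c^{t'}}=\ell_a^t\mu_c^{t'}+\ell_c^{t'}\mu_a^t\quad\text{on }\Sigma,\quad\text{for }a\ne c\text{ and }t,t'\in T.\tag{6}$$

Fix $\mathbf z^1=\mathbf s$ in the projection of $\Sigma$. For the local inverse of $\mathbf k$ at $\mathbf s$, write

$$w_{ia}=\frac{\partial s_i}{\partial u_a},\qquad H_{iac}=\frac{\partial^2s_i}{\partial u_a\partial u_c}.$$

The matrix $\mathbf W=(w_{ia})=\mathbf{Jk}(\mathbf s)^{-1}$ is invertible. In terms of $v_i=\partial_xL_i(s_i,z_i^2)$, the chain rule gives

$$\ell_a:=\ell_a^1=\sum_iw_{ia}v_i,\qquad N_{ac}:=\frac{\partial^2F}{\partial u_a^1\partial u_c^1}=\sum_i\big[A_i(v_i)w_{ia}w_{ic}+H_{iac}v_i\big].\tag{7}$$

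### Step 3: Leaving the boundary

Here $m=2$. The fibre of $\Sigma$ over $\mathbf s$ is an open part of the hypersurface $\sum\phi_i(v_i)=0$. On it, (6) reads $N_{ac}=\ell_a\mu_c+\ell_c\mu_a$, with $\mu_a=\mu_a^1$. We use the following lemma (proven below).

**Lemma 4** *Let $n\ge6$. Let $\phi_i$ be analytic on open intervals, with $\phi_i'$ and $\phi_i''$ nowhere zero. Let $\ell_a=\sum_iw_{ia}v_i$, $a=1,\dots,n$, be independent linear forms. Let $S$ be a connected open part of $\{\sum\phi_i(v_i)=0\}$ on which no $\ell_a$ vanishes and (5) holds. Suppose that functions $\mu_1,\dots,\mu_n$ on $S$ are such that each $\ell_a\mu_c+\ell_c\mu_a$, $a\ne c$, is a sum of analytic functions of single variables $v_i$. Then the $\mu_a$ are constant.*

So $\boldsymbol\mu$ is constant on a small piece of the fibre. By Lemma 2 and analyticity, there are constants $\nu_{ac}$ such that

$$N_{ac}-\ell_a\mu_c-\ell_c\mu_a=\nu_{ac}\textstyle\sum_i\phi_i(v_i)\quad\text{for all }\mathbf v.$$

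Two derivatives in $v_i$ give $A_i''w_{ia}w_{ic}=\nu_{ac}\phi_i''$. Evaluate this at a point of the fibre, where every $\phi_i''\ne0$. If $\nu_{ac}\ne0$, then $A_i''w_{ia}\ne0$ for all $i$. For a third index $b$ we get $\nu_{ab}w_{ic}=\nu_{ac}w_{ib}$ for all $i$, which contradicts the invertibility of $\mathbf W$.

Hence all $\nu_{ac}$ vanish. For each $\mathbf s$ in a dense open set, we have found a constant vector $\boldsymbol\mu$ with

$$N_{ac}=\ell_a\mu_c+\ell_c\mu_a\quad\text{for all }\mathbf v\text{ and all }a\ne c.\tag{8}$$

### Step 4: The shape of the Jacobian

The assumptions are unchanged by time reversal, which keeps $\mathbf k$ and replaces $L_i(x,y)$ by $L_i(y,x)$. So on a dense open set of $\mathbf s$, (8) also holds for the reversed sources, with a vector $\boldsymbol\mu^*$. By analyticity we may further require two things of $\mathbf s$:

- For each non-factorizable source, $A_i$ is not affine.
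- For each factorizable source that is not quasi-Gaussian, the number $e_i:=(\alpha_i'/\alpha_i-\beta_i'/\beta_i)(s_i)$ is nonzero.

Let $\mathbf w_i$ be row $i$ of $\mathbf W$. If source $i$ is not factorizable, two derivatives of (8) in $v_i$ give $w_{ia}w_{ic}=0$ for $a\ne c$. So $\mathbf w_i$ has a single nonzero entry, and $A_i$ drops out of (8) in both time directions. For such a source set $\gamma_i=1$ and $e_i=0$. For a quasi-Gaussian source the formula above gives $e_i=0$.

By Lemma 1(ii), what remains of (8) is affine in $\mathbf v$. Its constant term says that $\mathbf D=\mathbf W^T\mathrm{diag}(\gamma_i)\mathbf W$ is diagonal. Since $\mathbf D$ is positive definite, $\mathbf W\mathbf D^{-1}\mathbf W^T=\mathrm{diag}(1/\gamma_i)$. Consequently:

**(O)** *The supports of two different rows of $\mathbf W$ never meet in exactly one index.*

Subtract the coefficients of $v_i$ in the two time directions. The terms $H_{iac}$ cancel, and with $\boldsymbol\delta=\boldsymbol\mu-\boldsymbol\mu^*$ we obtain

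$$e_iw_{ia}w_{ic}=w_{ia}\delta_c+w_{ic}\delta_a\qquad(a\ne c).\tag{9}$$

We claim that $\boldsymbol\delta=0$ when $n\ge4$. Suppose not, and put $\mathbf w_i'=\frac12e_i\mathbf w_i-\boldsymbol\delta$. The rows are independent, so $\mathbf w_i'=0$ for at most one $i$. For every other $i$, (9) and Lemma 3 show that $\mathbf w_i$ and $\mathbf w_i'$ have the same support, of size at most two. That support contains the support of $\boldsymbol\delta$. These supports thus meet pairwise, and by (O) they are all the same pair of indices. This puts $n-1\ge3$ independent rows in a plane, a contradiction.

With $\boldsymbol\delta=0$, (9) shows that $\mathbf w_i$ has a single nonzero entry whenever $e_i\ne0$. So this holds for every source that is not quasi-Gaussian. By (O), that entry is also alone in its column. If only one source is quasi-Gaussian, the remaining block of $\mathbf W$ is $1\times1$, and the same is true of that source.

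Let $i$ be any source which the theorem claims to be recovered. Inverting $\mathbf W$ gives

$$\frac{\partial k_a}{\partial s_i}\,\frac{\partial k_a}{\partial s_j}=0\quad\text{for all }a\text{ and all }j\ne i.\tag{10}$$

This holds on a dense set, and by continuity on all of $\mathbb R^n$.

### Step 5: From local to global

Near a point where $\partial k_a/\partial s_i\ne0$, (10) makes $k_a$ a function of $s_i$ alone. So within a hyperplane $\{s_i=\text{const}\}$, the set where this derivative takes a given nonzero value is both open and closed. Hence the derivative depends only on $s_i$, and $k_a=g(s_i)+R$ with $R$ a function of the other sources. If $g'\not\equiv0$, then (10) makes $R$ constant.

Each unit therefore ignores $s_i$ or depends on nothing else. Since $\mathbf{Jk}$ is invertible on a dense set, exactly one unit is of the second kind, and its $g$ is not constant on any interval.

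Suppose $g$ is not injective. Then it takes a whole interval of values at least twice. By Sard's theorem there are $x\ne\tilde x$ with $g(x)=g(\tilde x)$ and $g'\ne0$ at both points. So there is a local diffeomorphism $\chi$ with $\chi(x)=\tilde x$ and $g\circ\chi=g$. Acting on $z_i^1$ alone, it preserves $G$.

The function $F_i(x,\cdot)$ has a zero, and $F_i(\tilde x,\cdot)-F_i(x,\cdot)$ is strictly monotonic in $z_i^2$. So we can choose $z_i^2,\dots,z_i^m$ to make $F_i(x,\cdot)$ arbitrarily close to zero and different from $F_i(\tilde x,\cdot)$. The sum $-\sum_{j\ne i}F_j$ takes all values near zero, so we can place it strictly between these two numbers. Then $\chi$ reverses the sign of $F$, contradicting (R).

Thus $g$ is strictly monotonic, which proves the theorem. ∎

## Proof of Lemma 4

Write $N_{ac}=\ell_a\mu_c+\ell_c\mu_a$. The $\mu_a$ are analytic on $S$, because for distinct $a,b,c$

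$$\frac{2\mu_a}{\ell_a}=\frac{N_{ab}}{\ell_a\ell_b}+\frac{N_{ac}}{\ell_a\ell_c}-\frac{N_{bc}}{\ell_b\ell_c}.$$

In the coordinates $\tau_i=\phi_i(v_i)$, the set $S$ is open in the hyperplane $E=\{\sum\tau_i=0\}$. We regard differentials as linear forms on $E$, and Hessians $d^2$ as quadratic forms on $E$. Let $\mathcal U$ be the span of the forms $\tau_i^2$ on $E$. The functions $N_{ac}$ and $\ell_a$ are sums of functions of single $\tau_i$, so their Hessians lie in $\mathcal U$.

Put

$$\rho_a=\frac{d\ell_a}{\ell_a},\qquad\theta_a=\frac{d\mu_a}{\ell_a},\qquad\rho_{ab}=\rho_a-\rho_b,\qquad\theta_{ab}=\theta_a-\theta_b.$$

In $\mathbf v$-space, the common kernel of the $\rho_{ab}$ is the radial direction. By (5) this direction is not tangent to $S$. So $\rho_{1n},\dots,\rho_{n-1,n}$ form a basis of $E^*$ at each point.

Taking the Hessian of $N_{ac}$ and dividing by $\ell_a\ell_c$ gives

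$$2(\rho_a\theta_c+\rho_c\theta_a)+\frac{d^2\mu_a}{\ell_a}+\frac{d^2\mu_c}{\ell_c}\in\mathcal U.$$

Add these for the pairs $(a,c)$ and $(b,d)$, and subtract them for $(a,d)$ and $(b,c)$. The unknown Hessians cancel, leaving

$$\rho_{ab}\theta_{cd}+\rho_{cd}\theta_{ab}\in\mathcal U\quad\text{for distinct }a,b,c,d.\tag{11}$$

We compare (11) with a dimension count.

**(C)** *Let $Z\subset E$ be a subspace of codimension $k$ in $\mathbb R^n$. The forms in $\mathcal U$ that vanish on $Z$ make up a space of dimension at most $k$. If equality holds, then $Z$ is defined by $k$ equations, each involving at most two coordinates.*

To see this, choose $n-k$ coordinates that form a basis of $Z^*$. Their squares are independent on $Z$, which gives the bound. In the case of equality, the square of each other coordinate is a combination of these squares on $Z$. That coordinate is then a multiple, possibly zero, of a single basis coordinate.

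**First, $\theta_{ab}$ is a multiple of $\rho_{ab}$ everywhere.** Suppose the two forms are independent at a point, and hence near it. Their common kernel $Z\subset E$ has codimension three in $\mathbb R^n$. Fix $d\notin\{a,b\}$, and let $c$ range over the other $n-3$ indices.

The corresponding forms (11) all vanish on $Z$. They are linearly independent even after restriction to $\ker\rho_{ab}$, where they equal $\theta_{ab}\rho_{cd}$. By (C), $n-3\le3$. This is a contradiction for $n\ge7$.

For $n=6$, equality holds in (C). The form $\sum\tau_i$ is then a combination of three equations with at most two coordinates each. So the indices split into three pairs $\{i,j\}$, and $Z$ is defined by the equations $\tau_i+\tau_j=0$. The pairing is locally constant, because $Z$ varies continuously. Each form $\tau_i^2-\tau_j^2$ is nonzero on $E$ and vanishes on $Z$, so it lies in the span of our three forms. In particular,

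$$\tau_i^2-\tau_j^2\ \text{ does not vanish identically on }\ker\rho_{ab}.\tag{12}$$

With $\sigma=\ell_a/\ell_b$ we have

$$\rho_{ab}=\frac{d\sigma}{\sigma}=\frac1{\ell_a}\sum_i\frac{w_{ia}-\sigma w_{ib}}{\phi_i'}\,\tau_i.$$

Since $\rho_{ab}$ vanishes on $Z$, the two coefficients within each pair agree. For some pair they are nonzero, and for that pair we have locally

$$\frac{\phi_i'(v_i)}{\phi_j'(v_j)}=\frac{w_{ia}-\sigma w_{ib}}{w_{ja}-\sigma w_{jb}}.$$

The differential of the left side is a nonzero combination of $\tau_i$ and $\tau_j$, because $\phi_i''\ne0$. The differential of the right side is a multiple of $\rho_{ab}$. So $\rho_{ab}$ is a combination of $\tau_i$ and $\tau_j$. As it vanishes on $Z$, it is a multiple of $\tau_i+\tau_j$. This contradicts (12).

**Second, the multiple is zero.** We have $\theta_{ab}+\theta_{bc}=\theta_{ac}$, and $\rho_{ab},\rho_{bc}$ are independent. So at each point $\theta_{ab}=\kappa\rho_{ab}$, with one $\kappa$ for all pairs. If $\kappa\ne0$, then (11) puts the $n-3\ge3$ independent forms $\rho_{ab}\rho_{cd}$ in $\mathcal U$. They vanish on $\ker\rho_{ab}$, which has codimension two in $\mathbb R^n$. This contradicts (C).

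Thus all the $\theta_a$ equal a single one-form $\omega$, so that $d\mu_a=\ell_a\omega$. Exterior differentiation gives $\rho_a\wedge\omega+d\omega=0$. Hence $\rho_{ab}\wedge\omega=0$ for all $a,b$, which forces $\omega=0$. So the $\mu_a$ are constant. ∎

## Proof of Corollary 1

By Theorem 1, $G$ is a sum of functions of the separate pairs $(z_i^1,z_i^2)$. It vanishes on $\Sigma$, so Lemma 2 gives $G=\kappa F$ on an open set. By analyticity this holds everywhere, and $\kappa>0$ by (4). ∎

## Proof of Theorem 3

For Markov sources, the log-odds are the function $F$ defined above, so Steps 1 and 2 apply. We prove (8) with $\boldsymbol\mu=0$. Time reversal then gives $\boldsymbol\mu^*=0$. So $\boldsymbol\delta=0$ without the condition $n\ge4$, and Steps 4 and 5 finish the proof.

On $\Sigma$, put $\vartheta_a^t=\mu_a^t/\ell_a^t$ for $t\in T$. No term of $F$ contains two different time points of $T$. So for $a\ne c$, (6) gives

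$$\vartheta_a^t+\vartheta_c^{t'}=0\quad(t\ne t'\text{ in }T),\qquad N_{ac}=(\vartheta_a^1+\vartheta_c^1)\,\ell_a\ell_c.\tag{13}$$

On the fibre over $\mathbf s$, the vector $\mathbf v$ sweeps an open set, as in the proof of (S). An analytic identity in $\mathbf v$ that holds on the fibre therefore holds for all $\mathbf v$.

**Case $m\ge5$, $n\ge2$.** Going around the three time points of $T$ gives

$$\vartheta_a^1=-\vartheta_c^3=\vartheta_a^m=-\vartheta_c^1.$$

Hence $N_{ac}=0$ for $a\ne c$, as required.

**Case $m\in\{3,4\}$, $n\ge3$.** Given $a$ and $b$, choose a third index $c$. Then $\vartheta_a^1=-\vartheta_c^m=\vartheta_b^1$. By (13), for all $\mathbf v$ and distinct $a,b,c$,

$$N_{ac}\,\ell_b=N_{ab}\,\ell_c.\tag{14}$$

By (7), the difference of the two sides equals

$$\sum_iA_i(v_i)\,w_{ia}\,(w_{ic}\ell_b-w_{ib}\ell_c)$$

plus a quadratic polynomial. The factor $w_{ic}\ell_b-w_{ib}\ell_c$ does not involve $v_i$, and it is a nonzero linear form when $w_{ic}\ne0$. Three derivatives in $v_i$ therefore show that $A_i'''=0$ whenever $w_{ia}w_{ic}\ne0$.

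So each $N_{ac}$ is a polynomial of degree at most two. By (14) it is divisible by $\ell_c$, and by symmetry also by $\ell_a$. Hence $N_{ac}=\kappa\,\ell_a\ell_c$, and (14) shows that the constant $\kappa$ is the same for all pairs.

Suppose $\kappa\ne0$. By (7), $\ell_a\ell_c$ then has no term $v_iv_j$ with $i\ne j$. Lemma 3, applied to the columns of $\mathbf W$, shows that they all have the same support, of size at most two. This is impossible for an invertible matrix with $n\ge3$. So $N_{ac}=0$ in this case too. ∎
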